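# Social learning is faster when positions are uncertain

Claude

*Autonomous unpublished manuscript*

## Abstract

I study observational learning when each of $N$ rational agents sees the last $K$ actions and a noisy report of her position. Positional uncertainty has been regarded as a cost. I show that it can remove almost all of the welfare loss from herding. If private signals have tail exponent $\alpha>1$, agents who know their positions make on the order of $N^{1-1/\alpha}$ mistakes, even when they see the full history. With $K=1$, no information about position does better. For every $K\ge2$, however, position can be garbled so that every equilibrium has $O((\log N)^\alpha)$ expected mistakes. This order is optimal, even for a mediator who sees all past actions and need only disclose the latest one. With Gaussian signals the loss falls from $N^{1-o(1)}$ to $\exp(\Theta((\log\log N)^2))$, and I determine the constant in the exponent.

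## 1 Introduction

Since Banerjee (1992) [3] and Bikhchandani, Hirshleifer and Welch (1992) [5], it has been understood that people who learn from each other's choices reveal too little of what they know. When signals can be arbitrarily strong, a wrong herd is eventually overturned. But this may take so long that the expected number of mistakes grows almost as fast as the population.

The standard model gives agents two pieces of knowledge that they rarely have: the whole record of past choices, and their own place in it. A customer may notice what the last two people bought without knowing whether she is the hundredth buyer or the millionth. Gibson (2024) [13] asks what it costs to drop these assumptions. In a model where each agent sees one predecessor, he concludes that learning survives, that the limited history lowers welfare, and that positional uncertainty lowers it further.

This paper determines how well society can do when all forms of positional uncertainty are considered. We call a rule for reporting positions to agents a *clock*. A clock is fixed in advance and is commonly known. It does not depend on the state or on anyone's action, makes no payments, and does not change who observes whom. The table gives the expected number of mistakes.

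| | Tail exponent $\alpha>1$ | Gaussian signals |
|---|---|---|
| Known positions, limited or full history | $\Theta(N^{1-1/\alpha})$ | $N^{1-o(1)}$ |
| Best clock, one predecessor seen | $\Theta(N^{1-1/\alpha})$ | $N^{1-o(1)}$ |
| Best clock, $K\ge 2$ predecessors seen | $\Theta((\log N)^\alpha)$ | $\exp(\Theta((\log\log N)^2))$ |

The last row is the main result. The upper bound holds in every equilibrium of the clock we construct, and the lower bound holds in every equilibrium of every clock. Thus agents who see two actions and may be unsure of their position can do far better than agents who see everything and know where they stand.

### 1.1 Related literature

Smith and Sørensen (2000) [19] show that unbounded signals give complete learning. Çelen and Kariv (2004) [7] study agents who see only their predecessor, and Acemoglu et al. (2011) [1] treat general networks. Rates of learning with known positions are studied by Lobel et al. (2009) [16], Hann-Caruthers, Martynov and Tamuz (2018) [14], and Rosenberg and Vieille (2019) [18]. The last of these characterizes when the expected number of mistakes is finite. Under regularity conditions, the criterion is the same for the full history and for a single predecessor.

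Besides [13], the closest work is Monzón and Rapp (2014) [17]. They prove that complete learning is robust to positional uncertainty, and show in an example that the uncertainty slows learning. We follow them in deriving beliefs about position from a common prior. Our benchmarks, Propositions 2, 3 and 5, are variations on the results in these papers. The contribution is in Propositions 4, 6 and 7.

Other ways of accelerating learning use stronger instruments. Arieli et al. (2025) [2] obtain a finite loss when agents mistakenly underrate their peers. Brandl, Huang and Jain (2026) [6] show that, for $\alpha\ge1$, a planner who controls what rational agents see cannot make the loss finite. In their model agents know their positions.

The proofs draw on several existing ideas. Storing a test in an alternating pattern of actions is due to Drakopoulos, Ozdaglar and Tsitsiklis (2013) [10], who build on Cover (1969) [8]. Their rules are imposed by a designer, whereas here each step must be in the agent's own interest. Encouraging exploration by pooling it with exploitation is the idea of Kremer, Mansour and Perry (2014) [15]. Hiding the order of moves is known to relax incentive constraints in other games [9, 11, 12]. Finally, Lemmas 2 and 3 are versions of the improvement arguments in Banerjee and Fudenberg (2004) [4] and in [1, 17].

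## 2 Model

There are $N$ identical agents, placed in a uniformly random order. The agent in position $n$ chooses $a_n\in\{0,1\}$. The state $\omega\in\{l,h\}$ has a flat prior. Action 1 is right in state $h$ and action 0 is right in state $l$. An agent earns 1 for a right action and 0 for a wrong one. We write $\Pr_\omega$ for probability conditional on the state.

### 2.1 Private signals

Each agent receives a signal $\theta$ from an open interval that is symmetric about zero. Given the state, signals are independent with a positive continuous density $f_\omega$.

**Assumption 1 (Symmetric unbounded signals).** *We have $f_l(\theta)=f_h(-\theta)$, and $\lambda=f_h/f_l$ increases strictly from $0$ to $\infty$.*

Define
$$G(t)=\Pr\nolimits_l(\lambda\le t),\qquad g(t)=\Pr\nolimits_h(\lambda\le t)=\int_0^t u\,dG(u),$$
$$\Psi(t)=tG(t)-g(t)=\int_0^tG(u)\,du .$$
Then $0<g(t)<G(t)<1$ and $g(t)\le tG(t)$ for $t>0$. The function $\Psi$ is increasing and convex, with $\Psi(0)=0$.

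**Assumption 2 (Thin regular tails).** *There are $A\ge1$ and $b\ge0$ such that for all $s,t\in(0,1]$,*
$$G(st)\le AsG(t)\qquad\text{and}\qquad tG(t)\le A\log^b(e/t)\,\Psi(t).$$

This holds with $b=0$ if $G(t)=\Theta(t^\alpha)$ near zero for some $\alpha\ge1$. It holds with $b=1$ for Gaussian signals. When $\alpha<1$ the loss is already bounded with known positions [18].

### 2.2 Observable histories and clocks

The agent in position $n$ observes the ordered list $H_n=(a_{n-K},\dots,a_{n-1})$, or all previous actions if $n\le K$. The length $K$ is fixed as $N$ grows. We write $1^K$ and $0^K$ for the two unanimous histories of length $K$.

**Definition 1.** *A clock is a list $\pi_1,\dots,\pi_N$ of distributions on a finite set of readings. The agent in position $n$ privately observes a reading drawn from $\pi_n$. Readings are independent of each other, of the state and of the private signals.*

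Under the *exact* clock the reading is $n$. Under the *blank* clock all readings are the same.

### 2.3 Equilibrium

A strategy maps a reading, a history and a signal to a possibly random action. When all agents use a given strategy, let
$$\mu_\omega(s,w)=\sum_{n=1}^N\pi_n(s)\Pr\nolimits_\omega(H_n=w).$$
This is the expected number of agents who observe reading $s$ and history $w$ in state $\omega$.

**Definition 2.** *An equilibrium is a strategy that is optimal for an agent when all other agents use it.*

We do not require an equilibrium to treat the two actions symmetrically.

**Proposition 1.** *Every clock has an equilibrium. In any equilibrium, an agent who observes $(s,w)$ almost surely chooses 1 if and only if $\lambda(\theta)\ge\mu_l(s,w)/\mu_h(s,w)$.*

We call $\mu_l/\mu_h$ her *odds against action 1*, and its reciprocal her odds against action 0. By symmetry of the signals, the following rule applies to both actions and is used throughout.

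> An agent with odds $t$ against an action rejects it with probability $G(t)$ if it is wrong, and with probability $g(t)$ if it is right.

All proofs are in the appendix.

### 2.4 Social learning

**Definition 3.** *The error $e_n$ is the probability that $a_n$ is wrong. The loss is $L=\sum_{n=1}^Ne_n$.*

Each agent's expected utility is $1-L/N$. Constants below may depend on $K$ and the signal distribution, but not on $N$, the clock or the equilibrium. All bounds are asserted for sufficiently large $N$.

## 3 The power case

Suppose first that $G(t)=\Theta(t^\alpha)$ as $t\to0$, with $\alpha\ge1$. An example on $(-1,1)$ is
$$f_h(\theta)\propto(1+\theta)^\alpha(1-\theta)^{\alpha-1}.$$
For $\alpha=1$ these are the linear densities of [13].

### 3.1 Known positions

When positions are known, the length of the history does not affect the order of the loss.

**Proposition 2.** *Under the exact clock, with any $K\ge1$ or with the full history, $L=\Theta(N^{1-1/\alpha})$ if $\alpha>1$ and $L=\Theta(\log N)$ if $\alpha=1$.*

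### 3.2 Positional uncertainty as a cost

The view that positional uncertainty does not help is correct in two important cases.

**Proposition 3.**

*(i) If $K=1$, no equilibrium of any clock has a loss of smaller order than under the exact clock.*

*(ii) For any $K\ge1$, every equilibrium of the blank clock has $L=\Theta(N^{\alpha/(\alpha+1)})$. No equilibrium of any clock has a loss of larger order.*

### 3.3 Positional uncertainty as a remedy

A second observed action changes the answer.

**Proposition 4 (Main result).** *Let $K\ge2$. There are constants $c,C>0$ such that:*

*(i) for each large $N$ there is a clock under which every equilibrium has $L\le C(\log N)^\alpha$;*

*(ii) under every clock, every equilibrium has $L\ge c(\log N)^\alpha$.*

Welfare is therefore far from monotone in information about position. For $\alpha=2$, the loss has order $N^{2/3}$ with no information, $N^{1/2}$ with exact information, and $\log^2N$ with the best partial information. The effect needs both $K\ge2$ and $\alpha>1$, so it cannot appear in the linear example of [13].

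We describe the clock informally for $K=2$. It creates three kinds of agents.

*Anchors* are told their positions. Each sees the previous anchor, so their accuracy never falls. Almost all agents are anchors.

*Testers* all receive one reading, which is also given to a long run of early agents. A late tester thinks she may be early. She therefore holds odds of about $q=1/\log N$ against a herd, even if the true odds at her position are near $1/N$, and she occasionally dissents.

One dissent will not persuade a late anchor, and after two periods it is out of sight. *Carriers* keep it in view. They alternate with anchors, so a dissent from a herd on 1 produces the pattern $11\,0101\ldots$ A carrier who sees $01$ cannot tell whether the 0 is a dissent from a herd on 1, or the 1 is a dissent from a herd on 0. The clock makes the second explanation much more likely. She therefore plays 0 unless her signal strongly favors 1. The pattern dies out quickly when the herd is right and tends to survive when it is wrong. An anchor knows how long the pattern has lasted, and eventually she switches.

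The exponent comes from a constraint on dissent. In equilibrium the expected number of changes of action is bounded, whatever the clock. A tester dissents from a right herd with probability about $q^{\alpha+1}$, so only about $q^{-\alpha-1}$ testers can be used. They challenge a wrong herd about $1/q$ times, and about $\log N$ challenges are needed. For their odds to be correct, a fraction $q$ of them must really face a wrong herd. This costs $q^{-\alpha}=(\log N)^\alpha$ mistakes.

## 4 The general case

We now impose only Assumptions 1 and 2. The benchmarks take the following form.

**Proposition 5.** *Suppose that $K=1$ and the clock is arbitrary, or that the clock is exact and agents see either the last $K$ actions or the full history. Then every equilibrium has $L\ge cN\,G^{-1}(1/(2N))$.*

The general lower bound applies to a larger class of institutions than clocks. A *mediator* sends each agent a private message from a finite set, in place of her reading and history. The distribution of the message may depend on her position and on all earlier actions and messages. It has no other dependence on the state or the signals. We require only that some fixed function of the message equal $a_{n-1}$ whenever $n\ge2$. A clock combined with a history of any positive length is a special case.

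**Proposition 6.** *Under every mediator, every equilibrium satisfies*
$$\frac{1}{3\,G\!\left(C(\log\log N)^b/\log N\right)}\ \le\ L\ \le\ N\,\Psi^{-1}\!\left(\frac1{2N}\right).$$

A clock attains the lower bound up to constants and powers of $\log\log N$ in the argument of $G$.

**Proposition 7.** *Let $K\ge2$. For each large $N$ there is a clock under which every equilibrium satisfies*
$$L\le\frac{C}{G\!\left(c(\log\log N)^{-b(b+2)}/\log N\right)}.$$

**Corollary 1.** *Let signals be normal with variance 1 and mean $\pm\sigma/2$. In the cases covered by Proposition 5, $L=N^{1-o(1)}$. For $K\ge2$, the infimum of the loss over clocks and equilibria is*
$$\exp\left((1+o(1))\frac{(\log\log N)^2}{2\sigma^2}\right),$$
*and some clock achieves this rate in all of its equilibria.*

## 5 Concluding remarks

An agent who knows that she is late trusts the herd and stops testing it. Uncertainty about position can restore the testing, and a second observed action lets society retain the evidence until it is convincing. Together they reduce a polynomial loss to a polylogarithmic one, although every agent remains a correctly specified Bayesian. In the power case, a mediator who must show the latest action can improve on a fixed clock by at most a constant factor.

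The results are asymptotic, and the constants are not optimized. The clock is also tailored to $N$ and to the signal distribution. How much of the gain survives with simpler clocks, or with asymmetric signals, remains open.

## A1. Appendix

We prove the general results first and then deduce those of Section 3. The lemmas are in Section A2. The positive constants $c$ and $C$ may change from line to line.

Since $\Psi$ is convex and $\Psi(0)=0$, the expression $R\,\Psi(W/R)$ decreases in $R$. With Jensen's inequality this gives
$$\sum_kR_k\Psi(W_k/R_k)\ \ge\ R\,\Psi\Big(\sum_kW_k\big/R\Big)\qquad\text{whenever }\sum_kR_k\le R.\tag{1}$$

**Proof of Proposition 1.** An agent moves once, so her own strategy does not affect what she observes. Her position is uniform. Hence the joint density of $(\omega,s,w,\theta)$ is proportional to $\mu_\omega(s,w)f_\omega(\theta)$, which gives the threshold rule. The two signal distributions are equivalent, so $\mu_h(s,w)$ and $\mu_l(s,w)$ are both positive or both zero.

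For existence, assign a threshold in the compact interval $[0,\infty]$ to each pair $(s,w)$. The quantities $\mu_\omega$ are continuous in these thresholds. Map each coordinate to $\{\mu_l/\mu_h\}$, or to all of $[0,\infty]$ if both quantities vanish. This correspondence has a closed graph and its values are products of intervals. Kakutani's theorem gives a fixed point. $\square$

**Proof of Proposition 5.** Let $x=G^{-1}(1/(2N))$. Suppose a sequence satisfies
$$p_1\ge c,\qquad p_{n+1}\ge cp_n,\qquad p_{n+1}\ge p_n(1-G(Cp_n))\ \text{ when }p_n\le c.\tag{2}$$
When it crosses below $x/C$ it lands above $cx/C$. While below $x/C$, it retains at least a fraction $1-1/(2N)$ at each step. Hence $p_n\ge cx/(2C)$ for $n\le N+1$. It suffices to bound the errors below by such a sequence.

Let $K=1$ and $p_n=\min(e_n,1-e_n)$. This is the least error of a guess based on $a_n$, and $p_1\ge g(1)$. Let $R_a\ge W_a$ be the two joint probabilities $\Pr(\omega,a_n=a)$, so that $W_0+W_1=p_n$. The reading at a given position is independent noise. Thus $p_{n+1}$ is at least the least error of a guess based on $(a_n,\theta_{n+1})$, which is
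$$\sum_a\big[W_a-R_a\Psi(W_a/R_a)\big]\ge\sum_aW_a\big[1-G(W_a/R_a)\big].$$
We always have $W_a/R_a\le1$. If $p_n\le1/4$, then $R_a\ge1/4$ and $W_a/R_a\le4p_n$. This proves (2).

Now let the clock be exact. Behavior is determined by induction on $n$ and does not depend on $N$. Let $p_n$ and $p_n'$ be the probabilities, in states $l$ and $h$, that $H_n$ contains no zeros, and put $t_n=p_n/p'_n$. Then $p_{n+1}\ge p_n(1-G(t_n))$ and $e_n\ge p_{n+1}/2$. So (2) follows once we show that $\inf_np_n'>0$.

For fixed $K$, Lemma 3 gives $e_n\to0$, so the positive numbers $p_n'$ tend to 1. With the full history, $t_{n+1}=t_n(1-G(t_n))/(1-g(t_n))$. Thus $t_n$ decreases, $t_2<1$, and for $n\ge2$,
$$t_n-t_{n+1}\ge t_n\big(G(t_n)-g(t_n)\big)\ge(1-t_2)g(t_n).$$
Therefore $\sum g(t_n)<\infty$, and $p_n'=\prod_{k<n}(1-g(t_k))$ is bounded away from zero. $\square$

**Proof of Proposition 6.** Let $\mu_\omega(s)$ be the expected number of agents who receive message $s$ in state $\omega$. The threshold rule holds as before. For messages that occur, put
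$$\mu(s)=\max_\omega\mu_\omega(s),\qquad \tau(s)=\min_\omega\mu_\omega(s)/\mu(s)\in(0,1].$$
Sums below run over these messages.

The best rule that uses only the message makes $\frac12\sum\mu\tau$ expected mistakes. The equilibrium rule makes $L=\frac12\sum\mu(\tau-\Psi(\tau))$. Copying the predecessor uses only the message and makes at most $L+\frac12$. Hence
$$2L\le\sum\mu\tau\le2L+1,\qquad\sum\mu\Psi(\tau)\le1.\tag{3}$$
Since $\sum\mu\le2N$, (1) gives $2N\Psi(L/N)\le1$. This is the upper bound.

For the lower bound we may assume $L\le\sqrt N$, because the claimed bound is $N^{o(1)}$ by Lemma 1. Consider the two conditional laws of the whole sequence of messages and actions. Let $\mathcal D$ be the sum of their Kullback–Leibler divergences in the two directions. The action at a uniformly random position is wrong with probability at most $2L/N$ in each state. By the data processing inequality,
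$$\mathcal D\ge(1-2L/N)\log\frac N{2L}-\log2\ge\frac13\log N.$$

Given the past, messages have the same law in both states. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, the chain rule gives
$$\mathcal D=\sum\mu\Big[\mathrm{kl}\big(g(\tau),G(\tau)\big)+\tau\,\mathrm{kl}\big(G(\tau),g(\tau)\big)\Big].$$
The first term in brackets is at most $-\log(1-G(\tau))\le CG(\tau)$. By Lemma 1, the second is at most $\tau G(\tau)\log(4A/\tau)\le CG(\tau)$. So $\sum\mu G(\tau)\ge c\log N$.

Fix $x\in(0,1]$. Apply the first part of Assumption 2 to the terms with $\tau\le x$, and the second part to the others. With (3) this yields
$$c\log N\le\frac Ax\Big[(2L+1)G(x)+\log^b(e/x)\Big].$$
Take $x=C(\log\log N)^b/\log N$ with $C$ large. Then $\log^b(e/x)\le(\log\log N)^b$, and the inequality forces $(2L+1)G(x)\ge1$. Since $G(x)\to0$, we get $L\ge1/(3G(x))$. $\square$

**Proof of Proposition 7.** We first choose a large integer $i_0$ and then take $N$ large given $i_0$. Until the last line of the proof, constants do not depend on $i_0$ or on the indices $i,j$.

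*Parameters.* The first $K$ agents know their positions, so their behavior does not depend on the clock. Let $c_0>0$ be the probability that they are all wrong, which is the same in both states. Put
$$\nu=\log\log N,\qquad B=\nu^{b(b+2)},\qquad J=\lceil i_0B\log N\rceil,$$
$$r_i=2^{-i}/J,\qquad d_i=\lceil2/G(i^{-4})\rceil,\qquad p_i=i^2d_ir_i,$$
$$q=\frac{r_{i_0}}{i_0^2},\qquad m=\Big\lceil\frac1{G(q)}\Big\rceil,\qquad M=\Big\lfloor\frac{c_0}{4qG(q)}\Big\rfloor,\qquad M_i=\Big\lceil\frac M{i^2}+\frac MJ\Big\rceil .$$
For $0\le j\le J$ define the target errors and corresponding indices
$$E_j=r_{2i_0}\Big(1-\frac1{i_0B}\Big)^j,\qquad I_j=\max\{i:r_i\ge E_j\}.$$
Then $4E_0\le q$ and $E_J\le1/N$. Also $2i_0\le I_j\le2\log N$. From now on $i$ ranges over $i_0,\dots,I_{J-1}$. As $N$ grows, $m\to\infty$ and $m/M\to0$. Moreover $M/J\ge c2^{i_0}m$, so
$$\max\{M/i^2,\ c2^{i_0}m\}\le M_i\le M.\tag{4}$$

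We write $\mathrm{neg}(i)$ for any quantity bounded by $C\exp(-ci^\gamma)$ for some constant $\gamma>0$. Lemma 1 has two consequences:

* Since $\log d_i\le C\log^{b+1}i$, multiplying $\mathrm{neg}(i)$ by $d_i$ or by a fixed power of $i$ gives $\mathrm{neg}(i)$.
* If $x\le1$ and $\Psi(x)=\mathrm{neg}(i)$, then $x=\mathrm{neg}(i)$.

In particular $Jp_i=\mathrm{neg}(i)$, and $Jp_i\le1/2$ when $i_0$ is large.

*The clock.* An *anchor* is an agent after stage I whose reading is always her position. A *tester* receives the reading $T$. A *carrier* receives a reading of the form $(j,i)$. The positions form five consecutive stages.

I. The first $K$ agents are told their positions. They are followed by $M$ testers.

II. There are $\lceil1/\Psi(E_0)\rceil+1$ anchors.

III. There are *rounds* $j=0,\dots,J-1$, each made of $m$ *trials*. Let $D_j=\sum_{i=i_0}^{I_j}d_i$. A trial in round $j$ consists of $K$ anchors followed by *slots* $0,1,\dots,D_j+1$. Each slot is one position, and consecutive slots are separated by $K-1$ anchors. Slot 0 holds a tester and slot $D_j+1$ holds an anchor. The other slots are divided, in order, into *phases* $i=i_0,\dots,I_j$. Phase $i$ has $d_i$ slots, each with reading $(j,i)$.

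IV. There are as many anchors as are needed to bring the total to $N$.

V. There are *groups* $i=I_{J-1},\dots,i_0$, in decreasing order. Group $i$ has $M_i$ *blocks*. A block consists of $K$ anchors, then $K-1$ testers, then a *final agent*. For each $j<J$ with $I_j\ge i$, the final agent receives reading $(j,i)$ with probability $p_i$. Otherwise she is told her position.

By Lemma 1, at most $\exp(C\nu^{b+1})$ positions lie outside stage IV. So stage IV has at least $N/2$ anchors. The number of testers is
$$M+Jm+(K-1)\sum_iM_i\le M(1+C/i_0)\le2M.$$

Fix any equilibrium. Exchanging the states and the actions, and reflecting the signals, maps equilibria to equilibria. Each statement below therefore also holds in mirror image.

*Step 1: testers.* Let $t$ be a tester's odds against 1 after history $1^K$. We claim
$$\frac1m\le G(t)\le\frac Cm,\qquad\frac cM\le g(t)\le\frac{Cq}m,\qquad\mu_l(T,1^K)\le Cm.\tag{5}$$

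Suppose $t<q$. Counting only paths on which everyone so far has chosen 1,
$$\mu_l(T,1^K)\ge c_0\sum_{k=0}^{m-1}(1-G(q))^k\ge\frac{c_0}{2G(q)}.$$
Since $\mu_h(T,1^K)\le2M$, this gives $t\ge q$, a contradiction. So $t\ge q$. The two lower bounds in (5) follow, using Lemma 1 for the second.

A tester who rejects a unanimous history makes a *switch*, meaning that $a_n\ne a_{n-1}$. Lemma 2 therefore gives $\mu_l(T,1^K)G(t)\le C$, which proves the last bound in (5). By its mirror image and Lemma 2, $\mu_h(T,1^K)\ge M-Cm-C\ge M/2$. Hence
$$tG(t)=\frac{\mu_l(T,1^K)G(t)}{\mu_h(T,1^K)}\le \frac CM\le CqG(q).$$
As $t\ge q$, this implies both $t\le Cq$ and $G(t)\le CG(q)$, and (5) follows.

We also need the following fact, which is vacuous if $K=2$:
$$\text{for }1\le s\le K-2,\text{ a tester who sees }0^{K-s}1^s\text{ chooses 1 with probability at least }c\text{ in each state.}\tag{6}$$
Let $\beta_s=\sum_{n=K+1}^{K+m+s}\Pr_h(H_n=0^{K-s}1^s)$. All these positions hold testers. With probability at least $c_0/2$ in state $h$, the first $K$ agents choose 0 and one of the next $m$ chooses 1. So $\beta_1\ge c_0/2$. By Lemma 2, a tester's odds against 1 after $0^{K-s}1^s$ are at most $C/\beta_s$. She thus chooses 1 with probability at least $1-G(C/\beta_s)$ in each state, and $\beta_{s+1}\ge\beta_s(1-G(C/\beta_s))$. Induction on $s$ proves (6).

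*Step 2: anchors.* In stages II to IV each anchor after the first sees the preceding anchor. Her *gain* is that anchor's error minus her own. By Lemma 3 it is at least $\Psi$ of that anchor's error. So the anchors' errors decrease, and their gains sum to at most 1.

It follows that the error at the end of stage II is at most $E_0$. An error $e>E_0$ satisfies $e\le\Psi(e)E_0/\Psi(E_0)$ by convexity. Treating errors above and below $E_0$ separately, the loss in stage II is at most
$$4E_0/\Psi(E_0)\le8/G(E_0/2).\tag{7}$$
Similarly, the error $e^*$ at the end of stage IV satisfies $\Psi(e^*)\le3/N\le3\exp(-i/2)$. Thus $e^*=\mathrm{neg}(i)$ for every $i$ in our range.

Every slot in stage III immediately follows an anchor. Suppose the anchors in round $j$ have error at most $E\le E_0$, and hence at most $2E$ in each state. Summing over the $md_i$ positions of phase $i$ in that round, and using Lemma 2,
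$$\sum\Pr\nolimits_l(H_n=1^K)\le2Emd_i,\qquad\sum\Pr\nolimits_h(H_n=1^K)\ge md_i(1-2E)-C\ge\frac{md_i}2.\tag{8}$$

*Step 3: the final agents.* Let $v=01^{K-1}$. Let $S^i_\omega(w)$ be the expected number of final agents in group $i$ who see $w$ in state $\omega$. We claim
$$c/i^2\le S_l^i(v)\le C,\qquad S_h^i(v)=\mathrm{neg}(i),\qquad S_l^i(1^K)\le m\,\mathrm{neg}(i)+C.\tag{9}$$

Define $U^i_\omega(w)$ in the same way for the first tester of each block. By (4), (5) and Lemma 2, $U_l^i(0^K)\ge M_i-Cm-C\ge M/(2i^2)$. After $0^K$, all $K-1$ testers choose 1 with probability at least $c/M$ in state $l$, by (5) and (6). The final agent then sees $v$. This gives $S^i_l(v)\ge c/i^2$. Lemma 2 gives $S^i_l(v),S^i_h(v)\le C$.

For the second claim, compare each final agent with the last anchor of her block, whom she observes. Let $\Delta_i$ be her error minus that anchor's error, summed over group $i$. Let $\Gamma_i\ge0$ be the total gain over those anchors that the final agents obtain when told their positions. There are three contributions to $\Delta_i$.

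* Final agents who are told their positions contribute at most $-\Gamma_i/2$.
* Carriers who see a history that is not unanimous contribute at most $CJp_i$, by Lemma 2.
* Carriers with reading $(j,i)$ who see $1^K$ contribute $\frac{p_i}2[S_h^i(1^K)g(u)-S_l^i(1^K)G(u)]$, where $u$ is their odds against 1. There is a mirror term for $0^K$.

If $u\le S^i_l(1^K)/S^i_h(1^K)$, the last expression is at most zero, since $g(u)\le uG(u)$. Suppose instead that $u$ exceeds this ratio. The odds $u$ are a weighted average of this ratio and the corresponding ratio for round $j$. So (8) gives $u\le4E_0\le q$, and the expression is at most $p_iMg(q)\le p_i$.

Hence $\Delta_i\le CJp_i-\Gamma_i/2$. Every anchor in stage V does at least as well as her immediate predecessor. So the error of the last agent in group $i$ is at most $e^*+\sum_{i'\ge i}\Delta_{i'}$. This error is nonnegative, and therefore
$$\Gamma_i\le2e^*+C\sum_{i'\ge i}Jp_{i'}=\mathrm{neg}(i).$$
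After history $v$ the anchor has chosen 0, which is wrong in state $h$. Keeping only this history in the formula of Lemma 3, and using (1), gives $\Gamma_i\ge\frac C2\Psi(S_h^i(v)/C)$. Here $C$ is a common bound on $S^i_l(v)$ and $S^i_h(v)$. Thus $S_h^i(v)=\mathrm{neg}(i)$.

For the third claim, (5) and the mirror image of (6) give $S_l^i(10^{K-1})\ge cU_l^i(1^K)/m$. The left side is $\mathrm{neg}(i)$ by the mirror image of the second claim. If the final agent sees $1^K$, then the first tester did not see $0^K$. So $S_l^i(1^K)\le U_l^i(1^K)+C$ by Lemma 2. This proves (9).

*Step 4: each round meets its target.* We show by induction that the last anchor of round $j$ has error at most $E_{j+1}$. Write $E=E_j$, $I=I_j$ and $D=D_j$. The anchor just before the round has error at most $E$, by Step 2 if $j=0$ and by the induction hypothesis otherwise.

Suppose the claim fails. Then
$$\text{the anchors of the round have total gain less than }E/(i_0B).\tag{10}$$
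Also the anchor just before the round has error above $E_{j+1}\ge E/2$. Passing to the mirror image if necessary, she chooses 1 with probability at least $E/2$ in state $l$.

Let $Z$ be the expected number of anchors in the round who disagree with the preceding anchor, summed over both states. Apply Lemma 3(ii) with $\xi=\exp(-\nu^{b+2})$. We have $\log^b(e/\xi)\le CB$, and $\xi$ times the length of the round tends to zero. So (10) gives
$$Z\le CE/i_0.\tag{11}$$

For $i_0\le i\le I$, let $u_i$ be the odds against 1 of a carrier $(j,i)$ who sees $1^K$. Let $\tau_i$ be her odds against 0 when she sees $v$.

*(a) Carriers rarely start a dissent.* By (8) and (9),
$$u_i\le\frac{2Emd_i+p_iS_l^i(1^K)}{md_i/2}\le4E+2i^2r_i\big(\mathrm{neg}(i)+C/m\big).$$
Since $E\le r_i$, we have $u_i\le Ci^2r_i$. We also have $u_i/q=\mathrm{neg}(i)$, because
$$E/q\le i_0^22^{i_0-I}\le I^22^{-I/2},\qquad r_i/q\le i^2,\qquad r_i/(qm)\le2^{-i}.$$
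In particular $u_i\le q$, so Assumption 2 gives $mG(u_i)\le2Au_i/q$. For large $i_0$ it follows that
$$md_iG(u_i)=\mathrm{neg}(i),\qquad md_ig(u_i)\le u_i\,\mathrm{neg}(i)\le r_i/i^2.\tag{12}$$

*(b) Laws of motion.* For $1\le k\le D+1$, let $x_k$ and $y_k$ be the expected numbers of trials in which slot $k$ sees $v$, in states $h$ and $l$ respectively. For $0\le k\le D$, let $z_k$ be the expected number of trials in which the anchors seen from slots $k$ and $k+1$ do not all agree, summed over both states. Then $\sum_kz_k\le2Z$.

Suppose these anchors agree and $k\ge1$. Then slot $k+1$ sees $v$ exactly when slot $k$ sees $v$ or $1^K$ and chooses 0. So for $k$ in phase $i$,
$$x_{k+1}\le(1-G(\tau_i))x_k+mg(u_i)+z_k,\tag{13}$$
$$(1-g(\tau_i))y_k-z_k\ \le\ y_{k+1}\ \le\ y_k+2EmG(u_i)+z_k.\tag{14}$$
In state $l$, each tester of the round sees $1^K$ with probability between $E/2-Z$ and $2E$. By (5) and (11),
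$$x_1\le Cq+z_0,\qquad E/2-CE/i_0\le y_1\le CE.\tag{15}$$
Now (12) and (14) give $y_k\le CE$ for all $k$.

By Bayes' rule $\tau_i=X_i/Y_i$, where
$$X_i=p_iS_h^i(v)+\sum_{k\text{ in phase }i}x_k,\qquad Y_i=p_iS_l^i(v)+\sum_{k\text{ in phase }i}y_k.$$
From (9) and $y_k\le CE\le Cr_i$,
$$cd_ir_i\le Y_i\le Ci^2d_ir_i.\tag{16}$$

*(c) Wrong dissent dies out.* Let $k(i)$ be the first slot of phase $i$, and put $k(I+1)=D+1$. We claim that for some constant $C_1$,
$$x_{k(i)}\le C_1r_i/i^2+\sum_{k<k(i)}z_k\qquad(i_0\le i\le I+1).\tag{17}$$
For $i=i_0$ this follows from (15). Assume it holds for some $i\le I$.

If $\tau_i\ge i^{-4}$, then $(1-G(\tau_i))^{d_i}\le\exp(-2)<1/7$. If $\tau_i<i^{-4}$, then by (16) some slot $k$ of phase $i$ has $x_k\le X_i/d_i\le Cr_i/i^2$. Iterate (13), from the start of the phase in the first case and from this slot in the second. With (12) we get
$$x_{k(i+1)}\le\big(\max\{C_1/7,C\}+1\big)r_i/i^2+\sum_{k<k(i+1)}z_k.$$
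Since $r_i/i^2\le3r_{i+1}/(i+1)^2$, the induction closes if $C_1$ is large enough. As $r_{I+1}<E$, (17) and (11) give
$$x_{D+1}\le CE/i_0.$$

*(d) Right dissent survives.* Summing (13) over phase $i$, and using (11), (12) and (17),
$$G(\tau_i)\sum_{k\text{ in phase }i}x_k\le C\big(r_i/i^2+E/i_0\big).$$
Since $g(\tau_i)\le\tau_iG(\tau_i)$, it follows from (9) and (16) that
$$d_ig(\tau_i)\le\frac{d_iG(\tau_i)X_i}{Y_i}\le\frac C{r_i}\Big(\frac{r_i}{i^2}+\frac E{i_0}+p_iS_h^i(v)\Big)\le\frac C{i^2}+\frac{CE}{i_0r_i}+\mathrm{neg}(i).$$
We have $\sum_{i\le I}E/r_i\le2$, so $\sum_{i=i_0}^Id_ig(\tau_i)\le C/i_0$. Then (14) and (15) give
$$y_{D+1}\ge E/2-CE/i_0.$$

*(e) The contradiction.* The anchor in slot $D+1$ could choose 0 after $v$ and copy the preceding anchor otherwise. She knows her position, so her equilibrium gain is at least the gain from this rule. Summed over the trials, that gain is
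$$\tfrac12(y_{D+1}-x_{D+1})\ge E/4-CE/i_0.$$
For large $i_0$ this contradicts (10), and the induction is complete.

*Step 5: the loss.* Every position in stages I and V is within distance $K$ of a tester. A mistake there requires that this tester see a wrong unanimous history, or that a switch occur within distance $K$ of the tester. By (5) and Lemma 2, these stages contribute at most $Cm$. Stage II is covered by (7).

A trial in round $j$ has $K(D_j+2)+1\le C2^{I_j}$ positions. Its anchors have error at most $E_j\le2^{-I_j}/J$. So the anchors of stage III contribute at most $Cm$. Any other agent in that stage immediately follows an anchor, and errs only if that anchor errs or she switches. These agents contribute at most $Cm+C$. Stage IV contributes at most $NE_J\le1$.

Since $m\le2/G(q)$ and $q\ge E_0$, we conclude that $L\le C/G(E_0/2)$. Finally, $i_0$ is now a fixed constant, so $E_0/2=4^{-i_0}/(2J)\ge c/(B\log N)$. $\square$

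**Proof of Propositions 2, 3 and 4.** Here $G(t)=\Theta(t^\alpha)$ and $\Psi(t)=\Theta(t^{\alpha+1})$ on $(0,1]$, so Assumption 2 holds with $b=0$. Proposition 4 follows from Propositions 6 and 7.

Under the exact clock, Lemma 3 gives $e_{n+1}\le e_n-ce_n^{\alpha+1}$. Hence $e_{n+1}^{-\alpha}\ge e_n^{-\alpha}+c$ and $e_n\le Cn^{-1/\alpha}$. This proves the upper bounds in Proposition 2. Its lower bounds, and Proposition 3(i), follow from Proposition 5 if $\alpha>1$ and from Proposition 6 if $\alpha=1$.

The upper bound in Proposition 3(ii) follows from Proposition 6. Under the blank clock, let $t$ be the odds against 1 after $1^K$. Since $L=o(N)$, we have $\mu_h(1^K)\ge N-K-2KL\ge N/2$ and $\mu_l(1^K)\le 2L$. So $t<1$, and (3) gives $\Psi(t)\le2/N$. With $c_0$ as above,
$$2L\ge\mu_l(1^K)\ge c_0\sum_{k=0}^{N-K-1}(1-G(t))^k\ge c\min\{N,1/G(t)\}\ge cN^{\alpha/(\alpha+1)}.\qquad\square$$

**Proof of Corollary 1.** Here $G(t)=\Phi(\sigma^{-1}\log t+\sigma/2)$, where $\Phi$ is the standard normal distribution function. The elasticity $tG'(t)/G(t)$ is continuous and positive, and it is asymptotic to $\sigma^{-2}\log(1/t)$ as $t\to0$.

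The elasticity exceeds 1 near zero, which gives the first part of Assumption 2. It is at most $C\log(e/t)$ on $(0,1]$. So $G$ changes by a bounded factor on the interval of length $t/(2\log(e/t))$ ending at $t$. This gives the second part with $b=1$.

Finally, $\log(1/G(t))\sim\log^2(1/t)/(2\sigma^2)$, and in particular $G^{-1}(1/(2N))=N^{-o(1)}$. Substitute these estimates into Propositions 5, 6 and 7. $\square$

## A2. Useful Lemmas

**Lemma 1.** *For $t\in(0,1]$,*
$$G(t)\le At,\qquad g(t)\ge\frac{tG(t)}{4A},\qquad G(t)\ge\Psi(t)\ge\exp\big(-C\log^{b+1}(e/t)\big).$$

*Proof.* Assumption 2 gives $G(t)\le AtG(1)\le At$. With $s=1/(2A)$ it gives $G(st)\le G(t)/2$, so $g(t)\ge st\,(G(t)-G(st))\ge tG(t)/(4A)$. Clearly $\Psi(t)\le tG(t)\le G(t)$. For the last bound, integrate $(\log\Psi)'(u)=G(u)/\Psi(u)\le A\log^b(e/u)/u$ from $t$ to 1. $\square$

**Lemma 2.** *Let $K\ge2$. In each state, the expected number of switches and the expected number of agents whose history is not unanimous are bounded by a constant. The constant does not depend on $N$, the clock or the equilibrium.*

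*Proof.* Consider the following deviation for an agent who sees at least two actions. If the last two agree she copies them. Otherwise she follows her private signal, which errs with probability $g(1)=1-G(1)<1/2$ in each state. In position $n\ge3$ this rule has error
$$\frac{e_{n-1}+e_{n-2}}2-\Big(\frac12-g(1)\Big)\Pr(a_{n-1}\ne a_{n-2}).$$
The deviation needs no knowledge of position, so the sum of these errors is at least $\sum_{n\ge3}e_n$. Telescoping gives
$$\Big(\frac12-g(1)\Big)\sum_{n=3}^N\Pr(a_{n-1}\ne a_{n-2})\le\frac{e_1}2+e_2\le\frac32.$$
The last position adds at most one switch. Conditioning on the state at most doubles the bound, and each switch appears in fewer than $K$ histories. $\square$

**Lemma 3.** *Suppose an agent knows her position and observes the action at a given earlier position, whose error is $e'$. Let $R_w$ and $W_w$ be the probabilities that she sees $w$ and that this action is right and wrong, respectively. Her error is $e'-\Gamma$, where*
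$$\Gamma=\sum_wR_w\Psi(W_w/R_w).$$
*Moreover:*

*(i) $\Gamma\ge\Psi(e')$;*

*(ii) for every $\xi\in(0,1]$, she rejects the earlier action with probability at most $C\log^b(e/\xi)\,\Gamma+2A\xi e'$.*

*Proof.* After $w$ her odds against the earlier action are $t_w=W_w/R_w$. Relative to copying it, she removes errors of probability $W_wG(t_w)$ and adds errors of probability $R_wg(t_w)$. The difference is $R_w\Psi(t_w)$. This gives the formula, and (i) follows from (1) with $R=1$.

Her probability of rejection is at most $2\sum_wR_wt_wG(t_w)$. For $t\le\xi$ we have $tG(t)\le A\xi t$ by Lemma 1. For $\xi\le t\le1$ we have $tG(t)\le A\log^b(e/\xi)\Psi(t)$ by Assumption 2. For $t\ge1$ we have $tG(t)\le t\le\Psi(t)/\Psi(1)$ by convexity. Summing over $w$ and using $\sum_wR_wt_w=e'$ proves (ii). $\square$
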